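# A short proof of intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Cramér-Rao bounds (CRB's) for a parameter that lies on a Riemannian submanifold or a Riemannian quotient manifold of a parent space. Boumal (IEEE TSP, 61(7):1809–1821, 2013) deduced four such bounds from Smith's intrinsic CRB. We prove them together, without using Smith's result. We assume that the estimator is unbiased, that its bias can be differentiated under the integral sign, and that the Fisher information is nondegenerate on the submanifold or quotient. Expanding one square then gives an exact identity between the covariance $C$ and the pseudoinverse $G$ of the projected Fisher information matrix. One Jacobi field gives the curvature terms. The proof also bounds the terms usually neglected at large SNR. If the error scale $\sigma$, defined by a third moment and a tail term, is small, then the curvature-corrected bound holds up to $O(\sigma^5)$ in trace, and up to $O(\sigma^5+\sigma^2\|C-G\|)$ as a matrix inequality. An example on the 3-sphere shows that the last term cannot be removed.

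**Keywords:** Cramér-Rao bounds, Riemannian submanifolds, quotient manifolds, singular Fisher information matrix, curvature, Jacobi fields.

## I. Introduction

Cramér-Rao bounds limit the accuracy with which a deterministic parameter can be recovered from a random measurement. We are concerned with parameters on a Riemannian manifold, in problems where constraints or ambiguities reduce the dimension of the parameter space.

Let $\mathcal P$ be a smooth Riemannian manifold of dimension $d$. The measurement $y$ has density $f(y;\theta)$, $\theta\in\mathcal P$, with respect to a measure $\mu$, and the log-likelihood is $L(\theta)=\log f(y;\theta)$. Fix $\theta$ and an orthonormal basis $e$ of $\mathrm T_\theta\mathcal P$, and use it to identify this tangent space with $\mathbb R^d$. The Fisher information matrix (FIM), which may be singular, is

$$F=\mathbb E\{\operatorname{grad}L(\theta)\,\operatorname{grad}L(\theta)^\top\}.$$

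Estimation takes place on a manifold $\bar{\mathcal P}$ of dimension $\bar d$. It is a Riemannian submanifold of $\mathcal P$ in the presence of constraints, and a Riemannian quotient manifold in the presence of ambiguities. Let $P$ be the orthogonal projector onto the tangent space in the first case and onto the horizontal space in the second, and suppose that $PFP$ has rank $\bar d$. Put $G=(PFP)^\dagger$, which equals $F^\dagger$ for quotients. According to Boumal [1, Thms. 2–5], the covariance $C$ of an unbiased estimator satisfies, at large signal-to-noise ratio (SNR),

$$C\succeq G+\text{curvature terms},\qquad\text{and more precisely}\qquad C\succeq G-\tfrac13\big(R_m(G)G+GR_m(G)\big). \tag{1}$$

Here $R_m$ is a contraction with the curvature tensor of $\bar{\mathcal P}$, recalled in Section III.

The proof in [1] starts from Smith's intrinsic CRB [2], which carries all of the statistics and the curvature computation. It transfers that bound to the basis $e$ through a matrix lemma and change-of-basis formulas, once for each of the four theorems. The present proof needs neither Smith's bound nor the transfer. It expands the covariance of the difference between the estimation error and its efficient linearization, and it applies Taylor's formula to a Jacobi field.

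The ingredients have a long history. Expanding a square is a classical route to the CRB, used by Stoica and Ng [3] under equality constraints in Euclidean space. Do and Lozano [4] treat arbitrary constraint sets, also with Euclidean errors. The interpretation of $F^\dagger$ through a quotient manifold is due to Xavier and Barroso [5]. Information inequalities for manifold-valued estimators go back to Hendriks [6] and to Oller and Corcuera [7], who use Jacobi fields. Differentiating the intrinsic bias and expanding the derivative of the logarithm is Smith's strategy [2], and that expansion is well known; see also Pennec [8].

The closest short derivation we know of is by Bonnabel and Barrau [9]. It applies to Lie groups and combines the Cauchy-Schwarz inequality with the Baker-Campbell-Hausdorff formula. Third-order terms are neglected there, and the resulting bound is quadratic in a correction that depends on $C$. Our identity holds on every submanifold and quotient and is linear in the correction, so that (1) follows by substitution.

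The inequalities (1) are approximate: as [1] explains, they rest on truncated Taylor expansions. A complete proof must say what is dropped. We measure the estimation error by a scale $\sigma$, defined in (6), and take *large SNR* to mean that $\sigma$ is small. Under the regularity assumptions of Section II, we show that the curvature terms vanish on flat spaces and are $O(\sigma^4)$ in general. The second inequality in (1) holds up to $O(\sigma^5+\sigma^2\|C-G\|)$, and its trace holds up to $O(\sigma^5)$. Read as a matrix inequality for all unbiased estimators with no remainder, or with a remainder $o(\sigma^4)$, it is false.

Section II proves the bound with unevaluated curvature terms, and Section III evaluates them. These two sections contain the whole proof. Section IV gives the example showing that the remainder is needed.

## II. Riemannian submanifolds and quotient manifolds

In both settings, the tangent space to $\bar{\mathcal P}$ is a subspace $S\subset\mathbb R^d$, with orthogonal projector $P$.

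*a) Submanifolds:* Here $\theta\in\bar{\mathcal P}\subset\mathcal P$ and $S=\mathrm T_\theta\bar{\mathcal P}$. The log-likelihood $\bar L$ on $\bar{\mathcal P}$ is the restriction of $L$.

*b) Quotient manifolds:* Here $\pi:\mathcal P\to\bar{\mathcal P}$ is a Riemannian submersion whose fibers are the classes of indistinguishable parameters, so that $L=\bar L\circ\pi$. We let $S$ be the horizontal space at $\theta$ and identify it with $\mathrm T_{\pi(\theta)}\bar{\mathcal P}$ through the isometry $\mathrm D\pi(\theta)|_S$. We also write $\theta$ for $\pi(\theta)$.

In either case, $L$ and $\bar L$ have the same derivative along vectors of $S$. Hence the score $s=\operatorname{grad}\bar L(\theta)\in S$ satisfies

$$s=P\operatorname{grad}L(\theta),\qquad \mathbb E\{ss^\top\}=PFP .$$

For a quotient, $L$ is constant on fibers, so its gradient already lies in $S$ and $PFP=F$. The FIM $\bar F$ of the problem on $\bar{\mathcal P}$ is the restriction of $PFP$ to $S$. As in [1], we assume that $\operatorname{rank}(PFP)=\bar d$, that is, $\bar F$ is invertible. Then $G=(PFP)^\dagger$ acts as $\bar F^{-1}$ on $S$ and as zero on $S^\perp$. In particular,

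$$PG=GP=G,\qquad G\,\mathbb E\{ss^\top\}\,G=G. \tag{2}$$

From now on, the maps $\operatorname{Exp}$ and $\operatorname{Log}$, the distance, and the Riemannian connection $\nabla$ are those of $\bar{\mathcal P}$. The error and the covariance of an estimator $\hat\theta(y)\in\bar{\mathcal P}$ are

$$X=\operatorname{Log}_\theta\hat\theta\in S,\qquad C=\mathbb E\{XX^\top\}.$$

This is the matrix $C_e$ of [1, eqs. (5), (20)]. The estimator is *unbiased* if the vector field

$$b(\theta')=\int\operatorname{Log}_{\theta'}\big(\hat\theta(y)\big)\,f(y;\theta')\,\mathrm d\mu(y)$$

vanishes on $\bar{\mathcal P}$. We write $\nabla X$ for the $d\times d$ matrix that maps $u$ to the covariant derivative along $Pu$ of the field $\theta'\mapsto\operatorname{Log}_{\theta'}\hat\theta$, with $\hat\theta$ held fixed.

We call the estimator *regular* if the usual conditions for a CRB hold:

- The field $\theta'\mapsto\operatorname{Log}_{\theta'}\hat\theta$ is almost surely smooth near $\theta$, as it is when $\hat\theta$ avoids the cut locus.
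- The vectors $X$ and $s$ are square integrable, and $\nabla X$ is integrable.
- The field $b$ can be differentiated at $\theta$ under the integral sign.

In Euclidean space $\nabla X=-P$. The mean departure from this value is

$$K=P+\mathbb E\{\nabla X\}.$$

**Theorem 1** (CRB on submanifolds and quotient manifolds). *Assume $\operatorname{rank}(PFP)=\bar d$. Every regular unbiased estimator satisfies*

$$C=G-(KG+GK^\top)+\Delta,\qquad\text{where}\quad \Delta=\mathbb E\{(X-Gs)(X-Gs)^\top\}\succeq0. \tag{3}$$

*Thus $C\succeq G+\text{curvature terms}$, these terms being $-(KG+GK^\top)$. The eigenvalues of $G$ are those of $\bar F^{-1}$ together with $d-\bar d$ zeros, and*

$$\mathbb E\{\operatorname{dist}^2(\theta,\hat\theta)\}=\operatorname{trace}(C)\ge\operatorname{trace}(\bar F^{-1})-2\operatorname{trace}(KG).$$

*Proof:* Differentiating $b=0$ at $\theta$ gives $\mathbb E\{\nabla X\}+\mathbb E\{Xs^\top\}=0$, that is,

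$$\mathbb E\{Xs^\top\}=P-K. \tag{4}$$

Expand $\Delta$ using (2) and (4):

$$\Delta=C-(P-K)G-G(P-K)^\top+G=C-G+KG+GK^\top .$$

This is (3). The eigenvalues of $G$ are read off from its action on $S$ and $S^\perp$. The last claim follows by taking traces, since $\|X\|=\operatorname{dist}(\theta,\hat\theta)$. ∎

Theorem 1 is exact at any SNR. Together with the estimates in the next section, which show that $K$ vanishes on flat spaces and is small at large SNR, it gives Theorems 2 and 3 of [1].

## III. Including curvature terms

Let $\bar R$ be the curvature tensor of $\bar{\mathcal P}$, with the sign for which $\langle\bar R(u,v)v,u\rangle$ is the sectional curvature of an orthonormal pair. The linear map $R_m$ of [1, eqs. (41), (50)] is

$$(R_m(M))_{ij}=\sum_{k,\ell}\langle\bar R(Pe_k,Pe_i)Pe_j,Pe_\ell\rangle\,M_{k\ell}.$$

By the symmetries of $\bar R$, it preserves symmetric matrices, and

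$$R_m(xx^\top)\,u=\bar R(Pu,x)x\qquad\text{for }x\in S. \tag{5}$$

Matrix norms are operator norms. In this section, $O(t)$ denotes a quantity of norm at most $ct$, where $c$ depends only on $\bar{\mathcal P}$ and $\theta$. In particular, $c$ depends on neither the measurement model nor the estimator.

We need one textbook fact [10, Ch. 10]: the variation field $J$ of a smooth family of geodesics, along a member $\gamma$ of that family, satisfies the Jacobi equation $J''+\bar R(J,\gamma')\gamma'=0$.

**Lemma 2.** *There is a radius $r>0$, depending only on $\bar{\mathcal P}$ and $\theta$, such that*

$$\nabla X=-P+\tfrac13R_m(XX^\top)+O(\|X\|^3)\qquad\text{whenever }\|X\|\le r.$$

*If $\bar{\mathcal P}$ is flat, then $\nabla X=-P$ wherever $\nabla X$ is defined.*

*Proof:* Let $u\in S$ be a unit vector. Move $\theta$ with velocity $u$, and consider the geodesics $t\mapsto\operatorname{Exp}_{\theta'}(t\operatorname{Log}_{\theta'}\hat\theta)$ joining the moving point $\theta'$ to $\hat\theta$. Their variation field $J$ along $\gamma(t)=\operatorname{Exp}_\theta(tX)$ has $J(0)=u$ and $J(1)=0$. Since the connection is torsion-free, $J'(0)=(\nabla X)u$.

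Transport all vectors to $S$ in parallel along $\gamma$. The Jacobi equation becomes $J''=-A(t)J$, where $A(t)$ represents $\bar R(\cdot,\gamma')\gamma'$. Taylor's formula between $0$ and $1$ gives

$$(\nabla X)u=-u+\int_0^1(1-t)A(t)J(t)\,\mathrm dt .$$

If $\bar{\mathcal P}$ is flat, then $A=0$ and we are done.

In general, $\bar R$ and $\nabla\bar R$ are bounded near $\theta$, and $\|\gamma'\|=\|X\|$. For $\|X\|\le r$ with $r$ small, we therefore have

$$A(t)=O(\|X\|^2),\qquad A(t)=A(0)+O(\|X\|^3),\qquad \|A(t)\|\le\tfrac12 .$$

The function $J(t)-(1-t)u$ vanishes at both ends of $[0,1]$, so its norm is at most $\max\|J''\|\le\max\|A\|\max\|J\|$. This gives first $\max\|J\|\le2$, and then $J(t)=(1-t)u+O(\|X\|^2)$. The integral above is thus

$$\int_0^1(1-t)^2\,\mathrm dt\;A(0)u+O(\|X\|^3)=\tfrac13\bar R(u,X)X+O(\|X\|^3),$$

and (5) concludes the proof. ∎

We define the error scale $\sigma\geq0$ by

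$$\sigma^3=\mathbb E\{\|X\|^3\}+\mathbb E\{\|\nabla X\|\,\mathbf 1_{\|X\|>r}\}. \tag{6}$$

The two terms quantify the two meanings given to large SNR in [1]. The first is small when typical errors are small. The second is small when the estimator seldom visits regions where the logarithm is badly behaved. If $\hat\theta$ stays in a fixed compact set that avoids the cut locus of $\theta$, the second term is at most a constant times the first.

For a symmetric matrix $M$, put

$$Q(M)=\tfrac13\big(R_m(M)G+GR_m(M)\big).$$

This is linear in $M$, and $Q(M)=O(\|G\|\|M\|)$. The second bound in (1) reads $C\succeq G-Q(G)$.

**Theorem 3** (CRB on submanifolds and quotient manifolds, with curvature). *Keep the assumptions of Theorem 1. If $\bar{\mathcal P}$ is flat, then $C\succeq G$. In general, there is $\sigma_0>0$, depending only on $\bar{\mathcal P}$ and $\theta$, such that for $\sigma\le\sigma_0$ the curvature terms in Theorem 1 are $O(\sigma^4)$ and*

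$$C\succeq G-Q(C)+O(\sigma^5), \tag{7}$$

$$C\succeq G-Q(G)+O\big(\sigma^5+\sigma^2\|C-G\|\big), \tag{8}$$

$$\operatorname{trace}(C)\ge\operatorname{trace}\big(G-Q(G)\big)+O(\sigma^5). \tag{9}$$

*Proof:* In the flat case, $K=0$ by Lemma 2, and (3) gives $C\succeq G$.

In general, apply Lemma 2 on the event $\|X\|\le r$. On the complementary event, both $P$ and $R_m(XX^\top)$ are $O(\|X\|^3)$, and $\nabla X$ is accounted for in (6). Taking expectations,

$$K=\tfrac13R_m(C)+O(\sigma^3).$$

By Jensen's inequality, $\|C\|\le\mathbb E\{\|X\|^2\}\le\sigma^2$, so $K=O(\sigma^2)$. From (3) we get $\|G\|\le\|C\|+2\|K\|\|G\|$, whence $\|G\|\le2\sigma^2$ if $\sigma_0$ is small. Thus $KG+GK^\top=O(\sigma^4)$, and (3) becomes

$$C=G-Q(C)+\Delta+O(\sigma^5). \tag{10}$$

Dropping $\Delta\succeq0$ gives (7). Writing $Q(C)=Q(G)+Q(C-G)$ gives (8).

For (9), substitute $C=G+\Delta+O(\sigma^4)$ into the term $Q(C)$ of (10):

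$$C=G-Q(G)+\Delta-Q(\Delta)+O(\sigma^5). \tag{11}$$

Since $\operatorname{trace}(\Delta)\ge\|\Delta\|$ and $Q(\Delta)=O(\sigma^2\|\Delta\|)$, the trace of $\Delta-Q(\Delta)$ is nonnegative if $\sigma_0$ is small. ∎

Inequality (8) is Theorems 4 and 5 of [1], with the neglected terms displayed. Inequality (7) is Smith's bound in the form quoted in [9, Sec. 3]. For an asymptotically efficient estimator, meaning $C-G=o(\sigma^2)$, the remainder in (8) is $o(\sigma^4)$. For any other estimator, (11) shows that the additional term $Q(\Delta)$ is smaller in norm, by a factor $O(\sigma^2)$, than the positive semidefinite term $\Delta$ that the bound discards.

The matrices $C$, $G$ and $Q(G)$ are symmetric and vanish on $S^\perp$. An inequality between them therefore holds on $\mathbb R^d$ exactly when it holds on $S$. This recovers the deduction made in [1], from a bound on $\bar{\mathcal P}$ to a bound in the basis $e$, however the neglected terms are understood.

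The last regularity condition can be relaxed. Suppose that differentiating $b$ produces an additional matrix $\beta$ from mass crossing the cut locus, as can happen on a circle. Add $\beta$ to $K$ and $\|\beta\|$ to $\sigma^3$. The proofs of (3) and (7)–(11) are then unchanged, and in the flat case $K=\beta$.

## IV. Example

Identity (11) suggests how the term $\sigma^2\|C-G\|$ can matter. If an estimator is efficient in one direction and inefficient in another, then $Q(\Delta)$ may exceed $\Delta$ in the first direction. We show that this happens on a sphere.

**Proposition 4.** *On $\bar{\mathcal P}=\mathcal P=\mathbb S^3$, there is a family of estimation problems with invertible FIM and of regular unbiased estimators, indexed by $\tau\to0$, such that $\sigma=O(\tau)$ and*

$$\big(C-G+Q(G)\big)_{11}=-\tfrac13\tau^4+O(\tau^5).$$

*In particular, the remainder in (8) cannot be replaced by $o(\sigma^4)$.*

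*Proof:* View $\mathbb S^3$ as the unit quaternions, with basis $e=(\theta\mathbf i,\theta\mathbf j,\theta\mathbf k)$ at $\theta$. The sectional curvature is $1$, so $R_m(M)=\operatorname{trace}(M)I-M$ for symmetric $M$.

Let $q=q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k\in\mathbb S^3$ have density proportional to

$$\chi(q_0)^2\exp\!\Big(-\frac{q_1^2+3q_2^2+3q_3^2}{2\tau^2}\Big),$$

where $\chi$ is a fixed smooth function equal to $0$ for $q_0\le\frac12$ and to $1$ for $q_0\ge\frac34$. Let $\varepsilon=\pm1$ be an independent fair sign. The measurement and the estimator are

$$y=(\theta q,\varepsilon),\qquad\hat\theta=\theta q\,\exp(\varepsilon\tau\mathbf j),$$

so that $X=\log(q\exp(\varepsilon\tau\mathbf j))$ in the basis $e$. The density is smooth in $\theta$ and $\|X\|\le\pi/3+\tau$, so the estimator is regular for small $\tau$.

In the coordinates $(q_1,q_2,q_3)$, the volume element is $\mathrm dq_1\mathrm dq_2\mathrm dq_3/q_0$. Comparison with Gaussian integrals shows that the $n$th absolute moments of these coordinates are $O(\tau^n)$, and that

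$$\mathbb E\{q_1^2\}=\tau^2+O(\tau^4),\qquad\mathbb E\{q_2^2\}=\mathbb E\{q_3^2\}=\tfrac13\tau^2+O(\tau^4).$$

Since $\nabla X$ is bounded, $\sigma=O(\tau)$. Below, random remainders are measured in root mean square.

Moving $\theta$ along $\theta a$, for $a\in\{\mathbf i,\mathbf j,\mathbf k\}$, moves $q=\theta^{-1}(\theta q)$ with velocity $-aq$ when the measurement is held fixed. Up to an exponentially small contribution from $\chi$, the score is therefore

$$s=\tau^{-2}\big(q_0q_1,\ \ 3q_0q_2-2q_1q_3,\ \ 3q_0q_3+2q_1q_2\big).$$

The maps $(q,\varepsilon)\mapsto(\mathbf iq\mathbf i^{-1},-\varepsilon)$ and $(q,\varepsilon)\mapsto(\mathbf jq\mathbf j^{-1},\varepsilon)$ preserve the law of $(q,\varepsilon)$. They multiply both $X$ and $s$ by $\operatorname{diag}(1,-1,-1)$ and $\operatorname{diag}(-1,1,-1)$, respectively. Hence $\mathbb E\{X\}=0$ for every $\theta$, and $F$, $G$ and $\Delta$ are diagonal. Using $q_0=1+O(\tau^2)$, we find

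$$G=\tau^2\operatorname{diag}\big(1+O(\tau^2),\ \tfrac13+O(\tau),\ \tfrac13+O(\tau)\big),$$

$$Gs=\big(q_1+O(\tau^3),\ q_2+O(\tau^2),\ q_3+O(\tau^2)\big).$$

Near $1$, the logarithm of a unit quaternion equals its imaginary part up to third-order terms, so

$$X=\big(q_1-\varepsilon\tau q_3,\ \ q_2+\varepsilon\tau,\ \ q_3+\varepsilon\tau q_1\big)+O(\tau^3).$$

Subtracting and taking second moments,

$$\Delta_{11}=\tfrac13\tau^4+O(\tau^5),\qquad\Delta_{22}=\tau^2+O(\tau^3),\qquad\Delta_{33}=O(\tau^4).$$

Consequently $Q(\Delta)_{11}=\frac23G_{11}(\Delta_{22}+\Delta_{33})=\frac23\tau^4+O(\tau^5)$, and (11) gives the result. ∎

The mechanism is geometric. The estimator adds noise in the second direction, and positive curvature makes the neighboring geodesics in that direction converge. This slightly reduces the error in the first direction. The total variance increases, in agreement with (9).

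## V. Conclusions

For regular unbiased estimators and a nondegenerate FIM on $\bar{\mathcal P}$, the intrinsic CRB's on submanifolds and quotient manifolds follow from the single identity (3). The two settings differ only in the choice of the subspace $S$, and curvature enters only through the derivative of the logarithm. When the error scale $\sigma$ is small, the curvature correction computed from the FIM alone gives a lower bound on the total variance up to $O(\sigma^5)$. As a matrix bound it holds up to $O(\sigma^5+\sigma^2\|C-G\|)$, and the dependence on the estimator's inefficiency cannot be dropped.
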